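# How Far the Jacobi Condition Extends to Abnormal Extremals of Higher Corank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a trajectory of corank $k$, with smooth control and nonzero velocity, in a Lagrange problem with free final time. Fix finitely many non-overlapping arcs of it. If the trajectory is a weak minimizer, some multiplier has nonnegative second variation on all but $\lfloor k/2\rfloor$ of these arcs. If it is rigid, some abnormal multiplier does so on all but $\lfloor (k-1)/2\rfloor$ of them. Analytic examples attain both bounds in every dimension $n\ge k+3$.

**Key words:** Lagrange problem, abnormal extremals, rigidity, second variation, conjugate points, quadratic mappings

**AMS Subject Classifications:** 49K15, 90C30, 93B29, 55M20

## 1 Introduction

In this paper we find what remains of the Jacobi necessary condition when an extremal trajectory has many Lagrange multipliers.

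Consider the Lagrange problem with free final time
$$\int_0^T\varphi(q,u)\,dt\to\min,\qquad \dot q=f(q,u),\quad q(0)=q^0,\quad q(T)=q^1. \tag{1.1}$$
Here $q$ belongs to an $n$-dimensional manifold, $u\in\mathbb R^r$, and $f,\varphi$ are smooth. Competing controls lie in $L_\infty$. *Throughout, the reference trajectory $\hat q$ has a smooth control $\hat u$ and nowhere vanishing velocity.* Its *corank* $k$ is the dimension of its space of abnormal multipliers. It is *rigid* if no other control close to $\hat u$ in $L_\infty$ joins $q^0$ to $q^1$ in a nearby time.

For a unique abnormal multiplier, Agrachev and Sarychev [2] showed that weak minimality forces the second variation to be nonnegative, and that positive definiteness implies rigidity. Under the Strong Legendre Condition, optimality is thus lost at the first conjugate point. They pointed to the nonconvexity of quadratic images as the obstacle in higher corank. (Their corank also counts a normal multiplier, if there is one.) Much earlier, McShane [13] had obtained a multiplier with nonnegative second variation for abnormality of order at most one, and had shown that none need exist in general.

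The standard substitute is a bound on the Morse index. At a minimizer some multiplier has index at most $k$ [4], and the bound can be lowered by one in the abnormal case [5]. For rigid curves of distributions the bound $k-1$ is in [3]. The recent necessary condition [1, Theorem 1.10] also compares the index with the corank. Rigidity of short arcs in any corank is treated in [9].

Variations on non-overlapping arcs are orthogonal. An index bound $k-1$ therefore gives a multiplier which violates the Jacobi condition on at most $k-1$ such arcs. We show that the true number is about half of this.

- Given non-overlapping arcs of a weak minimizer, one multiplier satisfies the Jacobi condition on all but $\lfloor k/2\rfloor$ of them. For a rigid trajectory the number is $\lfloor (k-1)/2\rfloor$ (Theorem 4.1).
- Hence a weak minimizer splits into at most $\lfloor k/2\rfloor+1$ arcs, and a rigid trajectory into at most $\lceil k/2\rceil$ arcs, on each of which some multiplier satisfies the Jacobi condition (Corollary 4.2).
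- None of these numbers can be lowered if $n\ge k+3$, even for analytic single-input systems with a multiplier satisfying the Strong Legendre Condition (Theorems 5.1 and 5.2).
- If $n\le k+2$, a rigid trajectory needs only one arc (Theorem 4.3).

In particular, the Jacobi condition is necessary for rigidity in all coranks exactly when $n\le5$.

The main tool is an open mapping theorem for direct sums of quadratic mappings, in which each indefinite summand accounts for *two* equations. For one summand it goes back to Dines [12] and Calabi [11]. The nearest result we know for several summands is the colorful Carathéodory theorem of Bárány and Karasev [7, Theorem 4.3]. Combined with [10], it gives a nontrivial zero of $k\ge2$ equations from $k-1$ summands. We use about $k/2$ summands, and our zeros must survive nonquadratic perturbations. We borrow the use of cyclic groups of prime order from topological combinatorics (see [8], and the work of Makeev and Volovikov on Knaster's problem). The minimization in Lemma 3.3 follows the scheme of Bárány [6].

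Section 2 collects the tools. Section 3 treats an abstract extremal problem, Section 4 the Lagrange problem, and Section 5 the examples.

## 2 Preliminaries

As in [2], weak minimality and rigidity refer to pairs $(T',u)$ with $|T'-T|$ and $\|u-\hat u\|_{L_\infty[0,T']}$ small, where $\hat u$ is continued by its last value.

We first eliminate the free time. Since $\hat q$ is an immersion, there is a local diffeomorphism, defined near $[0,T]\times\{0\}\subset\mathbb R\times\mathbb R^{n-1}$, which sends $(s,0)$ to $\hat q(s)$. Pull the problem back and put $u=\hat u(s)+w$, using a smooth extension of $\hat u$. The system becomes $\dot s=f^0$, $\dot x=f^1$, with $f^0=1$ and $f^1=0$ at $x=0$, $w=0$. Taking $s$ as the time, with $g=f^1/f^0$ and $g^0=\varphi/f^0$, we obtain
$$\mathcal J(w)=\int_0^Tg^0(s,x,w)\,ds\to\min,\qquad x'=g(s,x,w),\quad x(0)=0,\quad F(w):=x(T)=0. \tag{2.1}$$
By uniform continuity of $\hat u$, admissible pairs near $(T,\hat u)$ correspond to zeros of $F$ near $0\in L^r_\infty[0,T]$. So weak minimality means local minimality of $w=0$. Rigidity means that $0$ is isolated in $F^{-1}(0)$. The mappings $\mathcal J,F$ are smooth, and $k=\operatorname{codim}\operatorname{Im}F'(0)$.

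A *multiplier* is a nonzero pair $\lambda=(\psi_0,\psi(\cdot))$ with $\psi_0\ge0$ such that $\psi'=-h_x$ and $h_w=0$ along $x=0$, $w=0$, where $h=\psi_0g^0+\psi g$. It is *abnormal* if $\psi_0=0$. Multipliers correspond to the Lagrangians $\psi_0\mathcal J+\psi(T)F$ which are critical at $0$. The Hessian of such a Lagrangian is
$$Q_\lambda(w)=\int_0^Th''(\xi,w)\,ds,\qquad \xi'=g_x\xi+g_ww,\quad\xi(0)=0, \tag{2.2}$$
where $h''$ is the second differential in $(x,w)$. Let $X[a,b]$ be the space of those $w$ for which both $w$ and $\xi$ vanish outside $[a,b]$.

**Definition 2.1** *A multiplier $\lambda$ satisfies the Jacobi condition on $[a,b]$ if $Q_\lambda\ge0$ on $X[a,b]$.* □

This form is the free-time second variation of the arc. Indeed, the Hamiltonian of (1.1) is $H=f^0(\psi_s+h)$. Along a solution $(\sigma,\xi,w)$ of the linearized system,
$$H''=h''(\xi,w)+\frac{d}{dt}\left(h_s\sigma^2+2\sigma h_x\xi\right).$$
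The free-time second variation is $\int_a^bH''dt-h_s(b)\,\delta\theta^2$, where $\sigma(a)=0$, $\xi(a)=\xi(b)=0$ and $\delta\theta=-\sigma(b)$. It therefore equals $\int_a^bh''$. In the language of [2, Section 5], Definition 2.1 says that the first conjugate point of $a$ does not precede $b$. Our necessary conditions assume no Legendre condition.

We also need two topological facts. Let $p$ be an odd prime, $G=\mathbb Z/p$ and $\omega=e^{2\pi i/p}$. The generator of $G$ acts on complex spaces by multiplication by $\omega$, and on sequences $(e_a)_{a\in G}$ by the shift. We write $\operatorname{av}e_a=p^{-1}\sum_ae_a$.

**Lemma 2.1** *Let $\rho\ge2$ be even, $p\ge\rho+3$ and $\eta=(p-\rho-1)/2$. There is a continuous equivariant mapping $\zeta\mapsto(e_a(\zeta))$ from $\mathbb C^{2\eta}\setminus0$ to $(\mathbb R^\rho)^G$ with $\operatorname{av}e_ae_a^\top=I$. There is such a mapping on $\mathbb C^\eta\setminus0$ which also satisfies $\operatorname{av}e_a=0$.* □

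**Proof:** Sequences with $\operatorname{av}e_ae_a^\top=I$ form the simply connected Stiefel manifold $V_\rho(\mathbb R^p)$. It is an iterated fibration of the manifolds $V_2(\mathbb R^l)$, $l=p,p-2,\dots,p-\rho+2$. For odd $l$, the only nonzero reduced homology group of $V_2(\mathbb R^l)$ below degree $2l-3$ is $\mathbb Z/2$. By Serre's Hurewicz theorem modulo finite 2-groups [14] and the exact homotopy sequences, $\pi_i=\pi_i(V_\rho(\mathbb R^p))$ is a finite 2-group for $i\le2(p-\rho)$.

For these $i$ the obstruction groups $H^{i+1}(G;\pi_i)$ vanish. Hence the associated bundle over $S^\infty/G$ has a section over the skeleton $S^{4\eta-1}/G$. This is an equivariant mapping on $S^{4\eta-1}$, and we extend it radially.

Sequences which also have zero average form $V_\rho(\mathbb R^{p-1})$. This manifold is $(2\eta-1)$-connected, so there is no obstruction over $S^{2\eta-1}/G$. □

**Lemma 2.2** *Let $E$ be the unit sphere of a complex space. Let $V,W$ be orthogonal representations of $G$, where $W$ has no nonzero fixed vector and $\dim W\le\dim E$. Let $B\subset V$ be a closed ball centered at $0$. A continuous equivariant mapping $(\alpha,\beta):E\times B\to V\oplus W$ with $\langle\alpha(\zeta,v),v\rangle>0$ for $v\in\partial B$ has a zero.* □

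**Proof:** The mapping is a section of an oriented bundle over $(E\times B)/G$. On the boundary it is homotopic to $(v,0)$ through nonvanishing sections. Its relative Euler class is therefore the product of the Thom class of $V$ and the Euler class of $W$ over the lens space $E/G$. Modulo $p$, the latter is a nonzero multiple of $t^{\dim W/2}$, where $t$ generates $H^2(E/G;\mathbb F_p)$. This power is nonzero since $\dim W\le\dim E$. □

## 3 Smooth Extremal Problem with Orthogonal Spaces of Variations

Let $\mathcal J$ and $F$ be $C^2$ mappings from a neighborhood of $0$ in a Banach space $X$ to $\mathbb R$ and to a finite-dimensional space $Y$. Suppose $F(0)=0$, and consider the problem
$$\mathcal J(x)\to\min,\qquad F(x)=0. \tag{3.1}$$
Put $K=\ker F'(0)$ and $k=\operatorname{codim}\operatorname{Im}F'(0)$. A multiplier is a nonzero pair $(\lambda_0,\lambda)\in\mathbb R_+\times Y^*$ whose Lagrangian $\lambda_0\mathcal J+\lambda F$ is critical at $0$.

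**Theorem 3.1 (Necessary Conditions in Corank $k$)** *Let $X_1,\dots,X_m\subset K$ be linearly independent subspaces, pairwise orthogonal for the Hessians of all these Lagrangians.*

*(a) If $0$ is a local minimizer of (3.1), the Hessian for some multiplier is nonnegative on all but at most $\lfloor k/2\rfloor$ of the $X_j$.*

*(b) If $\dim X=\infty$ and $0$ is isolated in $F^{-1}(0)$, then $k\ge1$, and the Hessian for some multiplier with $\lambda_0=0$ is nonnegative on all but at most $\lfloor(k-1)/2\rfloor$ of the $X_j$.* □

We begin with the quadratic model. Let $Q_j:X_j\to\mathbb R^k$, $j=1,\dots,m$, be quadratic mappings on Euclidean spaces, with $k\ge1$. Put $Q(x)=\sum_jQ_j(x_j)$ on $\bigoplus X_j$.

**Definition 3.1** *The mapping $Q$ is $N$-indefinite if, for every covector $\lambda\ne0$, at least $N$ of the forms $\lambda Q_j$ take a negative value. A point $x$ is a stable zero of a continuous mapping $\Psi$ if, on each compact neighborhood of $x$, every continuous mapping uniformly close enough to $\Psi$ has a zero.* □

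**Proposition 3.2** *Let $Q$ be $N$-indefinite and $Q(x)=0$. Put $S=\{j\mid x_j\ne0\}$ and $U=\operatorname{span}\{Q_j(x_j)\}$. If*
$$k-\dim U\le2N-|S|, \tag{3.2}$$
*then $x$ is a stable zero of $Q$. In particular, $0$ is a stable zero if $k\le2N$.* □

**Proof:** We construct a large family of $p$-tuples of points on which the average of the mapping is prescribed. Lemma 2.2 will then turn a vanishing average into a zero.

*Step 1: localization.* The differential $L=Q'(x)$ depends only on the components in $S$, and $Lx_j=2Q_j(x_j)$. Write $\mathbb R^k=U\oplus C\oplus D$ with $U\oplus C=\operatorname{Im}L$. Let $\bar Q=\sum\bar Q_j$ be the $D$-component of $Q$.

In $Q(x+\varepsilon z)=\varepsilon Lz+\varepsilon^2Q(z)$, divide the component in $\operatorname{Im}L$ by $\varepsilon$ and the component in $D$ by $\varepsilon^2$. The result tends to $\Psi(z)=(Lz,\bar Q(z))$ uniformly on bounded sets. It is thus enough to show that $0$ is a stable zero of $\Psi$. If $D=0$, this follows from Brouwer's theorem. Assume $D\ne0$; then $\bar Q$ is $N$-indefinite. Since both components of $\Psi$ are homogeneous, we need only find one compact set on which every small perturbation of $\Psi$ has a zero.

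Choose a linear right inverse $R:U\oplus C\to\bigoplus_{j\in S}X_j$ of $L$ with $R(U)\subset\operatorname{span}\{x_j\}$. The polarization of $Q$ satisfies $2Q(x_j,z)=Lz_j\in\operatorname{Im}L$. Hence $\bar Q$ is invariant under translations by $R(U)$.

*Step 2: the parameter sphere.* Put $\nu=2N-|S|$, so that $1\le\dim(C\oplus D)\le\nu$. Take an even $\rho\ge\max\dim X_j$ and a prime $p\ge\nu\rho+4$, and let $\eta$ be as in Lemma 2.1. Put $Z_j=\mathbb C^\eta$ for $j\in S$ and $Z_j=\mathbb C^{2\eta}$ otherwise. Lemma 2.1, followed by an orthogonal projection, gives equivariant mappings $(e_{j,a})_a:Z_j\setminus0\to X_j^G$ with
$$\operatorname{av}e_{j,a}e_{j,a}^\top=I\ \text{ for all }j,\qquad\operatorname{av}e_{j,a}=0\ \text{ for }j\in S.$$

Any $N$ of the spaces $Z_j$ have total complex dimension at least $\nu\eta$. So a generic complex subspace of dimension $\nu\eta$ in $\bigoplus Z_j$ projects injectively to each sum of $N$ summands. Let $E$ be its unit sphere. Every $\zeta\in E$ has at most $N-1$ zero components, and
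$$\dim E=\nu(p-\rho-1)-1\ge(\nu-1)(p-1)+2. \tag{3.3}$$

*Step 3: prescribing the average.* Extend $\bar Q_j$ linearly to symmetric matrices by $\bar Q_j[zz^\top]=\bar Q_j(z)$. Let $I$ be a set of $m-N+1$ indices. No nonzero covector is nonnegative on all the sets $\bar Q_j(X_j)$, $j\in I$, so they generate $D$ as a convex cone. By representing a basis of $D$ and its negative, we obtain positive semidefinite matrices $A_j^I(y)$, continuous in $y\in D$ and zero for $j\notin I$, with $\sum_j\bar Q_j[A_j^I(y)]=y$.

Let $\chi_I(\zeta)$ be the weights proportional to $\prod_{j\in I}|\zeta_j|$ with sum $1$. By Step 2 they are defined on all of $E$. Put
$$A_j=\sum_I\chi_I(\zeta)A_j^I(y),\qquad z_a=\big(A_j^{1/2}e_{j,a}(\zeta_j)\big)_{j=1}^m.$$
If $\zeta_j=0$, then $A_j=0$, and we take the $j$-th component to be zero. The $e_{j,a}$ are bounded, so $z_a$ is continuous in $(\zeta,y)$. We have $\operatorname{av}\bar Q(z_a)=y$, and the components of $z_a$ in $S$ have zero average.

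For $v=((\tau_a),b,y)\in V=U^G\oplus C\oplus D$, put
$$\xi_a=z_a+R(\tau_a-L_Uz_a)+Rb,$$
where subscripts on $L$ denote components. The sequence $(\xi_a)$ depends equivariantly on $(\zeta,v)$, and
$$L_U\xi_a=\tau_a,\qquad\operatorname{av}L_C\xi_a=b,\qquad\operatorname{av}\bar Q(\xi_a)=y+\bar Q(Rb). \tag{3.4}$$
Together the right-hand sides equal $v+O(|v|^2)$. Fix a small ball $B\subset V$ on whose boundary they have positive scalar product with $v$. For $(\zeta,v)\in E\times B$, the points $\xi_a$ fill a compact set.

*Step 4: existence of a zero.* Suppose that $\Phi$ is continuous, close to $\Psi$ and nowhere zero on this set. Split $C\oplus D=Y_1\oplus\mathbb R$, and write $\Phi=(\Phi_U,\Phi_1,\Phi_2)$ accordingly. Define
$$\alpha=\Big((\Phi_U(\xi_a))_a,\ \operatorname{av}\Phi_1(\xi_a),\ \operatorname{av}\Phi_2(\xi_a)\Big),$$
$$\beta=\Big(\big(\Phi_1(\xi_a)-\operatorname{av}\Phi_1(\xi_\cdot)\big)_a,\ \sum_a\omega^a\frac{\Phi_2(\xi_a)}{|\Phi(\xi_a)|}\Big).$$
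The mapping $\beta$ is equivariant with values in a representation without nonzero fixed vectors, of dimension $(p-1)\dim Y_1+2$. By (3.3) and (3.4), Lemma 2.2 gives a common zero of $\alpha$ and $\beta$.

At this zero $\Phi_U(\xi_a)=0$ and $\Phi_1(\xi_a)=0$ for all $a$. The quotients in the last component of $\beta$ are therefore $\pm1$. They are all equal, because the minimal polynomial of $\omega$ over $\mathbb Q$ is $1+t+\dots+t^{p-1}$. This contradicts $\operatorname{av}\Phi_2(\xi_a)=0$. □

The next lemma lets us work on the whole of $\ker F'(0)$ when there is no normal multiplier, as [2, Theorem 3.4] does in corank one.

**Lemma 3.3** *Let $Q$ be $N$-indefinite with $k\le2N-1$, and let $\ell=\sum\ell_j(x_j)$ be a nonzero linear form. Then $Q$ has a stable zero $x$ with $\ell(x)<0$.* □

**Proof:** We may assume $\ell_1\ne0$. We claim that $Q$ has a zero on the hyperplane $\mathcal A=\{\ell_1(x_1)=1\}$. Suppose it has none.

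By compactness there is $\varepsilon>0$ such that, for every unit $\lambda$, at least $N$ of the forms $P_j=\lambda Q_j+\varepsilon|\cdot|^2$ take a negative value. Among the minimizers of $\Gamma=|Q|+\varepsilon|\cdot|^2$ on $\mathcal A$, choose $x$ with the fewest nonzero components. Take $\lambda=Q(x)/|Q(x)|$ and $P=\sum P_j$.

The first-order condition says that $x_j\in\ker P_j$ for $j\ge2$, and that $x_1$ is $P_1$-orthogonal to $\ker\ell_1$. In particular $P_1(x_1)=\Gamma(x)>0$. The second-order condition gives
$$P(z)\ge0\quad\text{whenever}\quad\ell_1(z_1)=0,\ \ Q'(x)z\in\mathbb R\lambda. \tag{3.5}$$

Choose a set $I$ of $N$ indices and $z_j\in X_j$ with $P_j(z_j)<0$ for $j\in I$. If $1\in I$, subtracting a multiple of $x_1$ puts $z_1$ in $\ker\ell_1$ without increasing $P_1(z_1)$. For $j\in I\setminus\{1\}$ we have $x_j\ne0$, since otherwise $z_j$ would violate (3.5).

The vectors $z_j$, $j\in I$, and $x_j$, $j\in I\setminus\{1\}$, are independent, and there are at least $2N-1\ge k$ of them. So a nonzero combination $z$ of them satisfies $Q'(x)z\in\mathbb R\lambda$. By (3.5) it has the form $z=\sum_{j\ge2}c_jx_j$, and we may assume that some $c_j<0$.

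Replace $x_j$ by $\sqrt{1+tc_j}\,x_j$ for $j\ge2$, and let $t$ grow from $0$. The point stays in $\mathcal A$. The value of $Q$ stays in $\mathbb R\lambda$ and never vanishes, so $\Gamma=P=P_1(x_1)$ along the path. Eventually one more component vanishes, contrary to the choice of $x$. The claim follows.

Now take a zero $x\in\mathcal A$. By Carathéodory's theorem for cones, we can rescale the $x_j$, $j\ge2$, so that $Q(x)$ is still zero and the vectors $Q_j(x_j)$, $j\in S\setminus\{1\}$, are independent. Then $\dim U\ge|S|-1$, which gives (3.2). Finally, change the signs of the components so that all $\ell_j(x_j)\le0$. Then $\ell(x)\le-1$, and Proposition 3.2 applies. □

**Proof of Theorem 3.1:** Let $Y_0\cong\mathbb R^k$ be a complement of $\operatorname{Im}F'(0)$. By the implicit function theorem, $F^{-1}(Y_0)$ is locally parametrized by a $C^2$ embedding $\iota(x)=x+O(\|x\|^2)$, $x\in K$. Put $\tilde F=F\circ\iota$, $\tilde{\mathcal J}=\mathcal J\circ\iota-\mathcal J(0)$ and $\ell=\mathcal J'(0)|_K$. Then $\tilde F'(0)=0$, and composition with $\iota$ does not change the Hessian of a Lagrangian on $K$.

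If $\ell=0$, multipliers correspond to all nonzero elements of $\mathbb R_+\times Y_0^*$. If $\ell\ne0$, they correspond to those with $\lambda_0=0$. Clearly $k\ge1$ in case (b), and also in case (a) when $\ell\ne0$.

Suppose the assertion fails. Put $N=\lfloor k/2\rfloor+1$ in case (a) and $N=\lceil k/2\rceil$ in case (b). The Hessian for each multiplier in question then takes negative values on at least $N$ of the $X_j$. Normalized multipliers form a compact set, so we may replace the $X_j$ by finite-dimensional subspaces with the same property. Let $X'=\bigoplus X_j$.

*Case (a), $\ell=0$.* Adjoin a real variable $\sigma_j$ to each $X_j$. As $\varepsilon\to0+$, the mappings
$$(x,\sigma)\mapsto\big(\varepsilon^{-2}\tilde{\mathcal J}(\varepsilon x)+|\sigma|^2+\varepsilon,\ \varepsilon^{-2}\tilde F(\varepsilon x)\big)$$
converge on the unit ball to a direct sum of quadratic mappings into $\mathbb R^{k+1}$. This sum is $N$-indefinite: covectors with $\lambda_0\ge0$ are covered by our assumption, and those with $\lambda_0<0$ by the variables $\sigma_j$. Since $k+1\le2N$, Proposition 3.2 gives a zero for every small $\varepsilon$. There $\tilde F=0$ and $\tilde{\mathcal J}<0$, contradicting minimality.

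In the remaining cases the quadratic part $Q$ of $\tilde F|_{X'}$ is $N$-indefinite.

*Case (a), $\ell|_{X'}\ne0$.* Lemma 3.3 gives zeros of $\varepsilon^{-2}\tilde F(\varepsilon\,\cdot)$ in a fixed compact subset of $\{\ell<0\}$. At these points $\tilde{\mathcal J}(\varepsilon x)=\varepsilon\ell(x)+O(\varepsilon^2)<0$, again a contradiction.

*Case (a) with $\ell\ne0$, $\ell|_{X'}=0$, and case (b).* Take $x_0\in K\setminus X'$, with $\ell(x_0)<0$ in case (a). For a fixed small $\delta>0$ and all small $\varepsilon$, the mapping $x\mapsto\varepsilon^{-2}\tilde F(\varepsilon(x+\delta x_0))$ is close to $Q$ on the unit ball of $X'$. It has a zero there, since $k\le2N$. We obtain nonzero solutions of $\tilde F=0$ tending to $0$, which contradicts the hypothesis of (b). In case (a) they have $\tilde{\mathcal J}=\varepsilon\delta\ell(x_0)+O(\varepsilon^2)<0$. □

## 4 Jacobi Conditions for the Lagrange Problem

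Let $\hat q$ be a trajectory of (1.1) of corank $k$, with smooth control and nonzero velocity. All multipliers below are multipliers of the whole trajectory.

**Theorem 4.1 (Jacobi Condition in Corank $k$)** *Fix finitely many subintervals of $[0,T]$ with disjoint interiors.*

*(a) If $\hat q$ is a weak minimizer, some multiplier satisfies the Jacobi condition on all but at most $\lfloor k/2\rfloor$ of them.*

*(b) If $\hat q$ is rigid, some abnormal multiplier satisfies it on all but at most $\lfloor(k-1)/2\rfloor$ of them.* □

**Proof:** The corresponding spaces $X[a,b]$ lie in $\ker F'(0)$ and are independent. They are pairwise orthogonal by (2.2). Apply Theorem 3.1 to (2.1). □

For $k=1$ and the single interval $[0,T]$, part (a) gives the conclusion of [2, Theorem 4.2].

**Corollary 4.2 (Splitting into Arcs)** *If $\hat q$ is a weak minimizer, $[0,T]$ can be divided into at most $\lfloor k/2\rfloor+1$ intervals, on each of which some multiplier satisfies the Jacobi condition. If $\hat q$ is rigid, $\lceil k/2\rceil$ intervals suffice, and the multipliers can be taken abnormal.* □

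**Proof:** Let $N$ be the asserted number. Call an interval *bad* if every multiplier of the relevant kind violates the Jacobi condition on it.

A bad interval $[a,b]$ stays bad when either end is moved slightly inwards. To see this for the left end, put $Y_t=\Xi(t)^{-1}g_w(t)$, where $\Xi$ is the fundamental matrix of $\xi'=g_x\xi$. Then $X[a,b]$ is defined by $\int_a^bY_tw\,dt=0$. For some $a_0>a$, the images of $Y_t$ over $[a_0,b]$ span the same space as over $[a,b]$. Given $w\in X[a,b]$, set it to zero on $[a,a']$ and restore the constraint by a correction on $[a_0,b]$ which tends to zero as $a'\to a$. This approximates $w$ in $L_2$ by elements of $X[a',b]$. By compactness, finitely many $w$ witness badness for all normalized multipliers, with a uniform margin. The right end is treated in the same way.

Put $t_0=0$, and let $t_j$ be the largest $t\le T$ for which $[t_{j-1},t]$ is not bad. It exists by the preceding paragraph. Suppose $t_N<T$, and put $s_N=T$. If $s_j>t_j$, then $[t_{j-1},s_j]$ is bad, and so is $[s_{j-1},s_j]$ for some $s_{j-1}>t_{j-1}$. Descending from $j=N$, we obtain $N$ bad intervals with disjoint interiors. This contradicts Theorem 4.1. □

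When the corank is nearly maximal, a rigid trajectory needs no splitting.

**Theorem 4.3 (Rigid Trajectories of Corank at Least $n-2$)** *If $\hat q$ is rigid and $n\le k+2$, some abnormal multiplier satisfies the Jacobi condition on $[0,T]$.* □

**Proof:** We combine two classical devices: passing to the square of a scalar state, and relaxation by fast oscillations.

Here $\operatorname{rank}F'(0)\le1$. Hence $\xi(t)=y(t)e(t)$ for a fixed smooth vector function $e$, where $y(t)=\int_0^tb\,w$ is scalar and $K=\{w\mid y(T)=0\}$. In rank zero we take $b=0$. By (2.2), the quadratic part of the mapping $\tilde F$ of Section 3 is
$$Q(w)=\int_0^Tq_t(y,w)\,dt,$$
with quadratic mappings $q_t:\mathbb R^{1+r}\to\mathbb R^k$ continuous in $t$.

Suppose the assertion fails. Then there are nonzero $w_1,\dots,w_M\in K$ whose images generate $\mathbb R^k$ as a convex cone. On a small closed ball $B$ around $0\in\mathbb R^k$ we can choose positive affine functions $\alpha_j(v)$ with $\sum\alpha_j(v)Q(w_j)=v$. Let $y_j$ correspond to $w_j$, and put
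$$y=\Big(\sum\alpha_jy_j^2\Big)^{1/2},\qquad\theta_j=y_j/y,\qquad\bar w=\sum\alpha_j\theta_jw_j,\qquad r_j=w_j-\theta_j\bar w,$$
with $\theta_j=0$ where $y=0$. Since the $\alpha_j$ are bounded away from zero, these functions depend continuously on $v$ in $L_\infty$. The function $y$ is Lipschitz, vanishes at $0$ and $T$, and satisfies $y'=b\bar w$ almost everywhere. Thus $\bar w\in K$.

Where $y>0$ we have $\sum\alpha_j\theta_j^2=1$ and $\sum\alpha_j\theta_jr_j=0$. It follows that every quadratic mapping $q$ satisfies
$$\sum\alpha_jq(y_j,w_j)=q(y,\bar w)+\sum\alpha_jq(0,r_j). \tag{4.1}$$
Where $y=0$ this identity is trivial.

Let $\Pi$ be a fixed bounded projection onto $K$, and put
$$w_v=\Pi\Big(\bar w+\sum_j\sqrt{2\alpha_j}\,r_j\cos(j\kappa t)\Big).$$
By (4.1) and the Riemann–Lebesgue lemma, as $\kappa\to\infty$,
$$Q(w_v)\to v,\qquad\|w_v\|_{L_2}^2\to\sum\alpha_j\|w_j\|_{L_2}^2>0.$$
The convergence is uniform on $B$, because the coefficient functions form compact families. Fix a large $\kappa$. For every small $\varepsilon$, the continuous mapping $v\mapsto\varepsilon^{-2}\tilde F(\varepsilon w_v)$ is close to the identity on $B$, so it has a zero. Since $w_v\ne0$, this contradicts rigidity. □

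## 5 Sharpness of the Bounds

**Theorem 5.1 (Rigid Trajectories with Many Conjugate Points)** *Let $k\ge1$, $n\ge k+3$, $r\ge1$ and $m=\lfloor(k-1)/2\rfloor$. There is a real-analytic system on $\mathbb R^n$ with $r$ controls, and a trajectory $\hat q(t)$, $t\ge0$, with $\hat u=0$ and nonzero velocity, such that:*

*(i) for every $T>0$, the pair $(T,\hat u)$ is the only one steering $\hat q(0)$ to $\hat q(T)$;*

*(ii) every arc of $\hat q$ has corank $k$, and one abnormal multiplier satisfies the Strong Legendre Condition along the whole of $\hat q$;*

*(iii) every abnormal multiplier violates the Jacobi condition on each interval $[j-1,j]$, $j=1,\dots,m$.* □

**Proof:** Put $d=n-k-1\ge2$. The state consists of $s$, a chain $y,\dot y,\dots,y^{(d-1)}$, and a vector $z\in\mathbb R^k$. The components of $z$ are $z_0\in\mathbb R$, $z_1,\dots,z_m\in\mathbb C$ and, if $k$ is even, $z_*\in\mathbb R$. Write $\zeta=y+i\dot y$.

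Choose smooth real functions $y_1,y_2$ supported in $(0,1)$ for which $\zeta(1/2)$ equals $1$ and $i$ respectively. Fix a constant
$$c>\max\big((y_1^{(d)})^2+(y_2^{(d)})^2\big).$$
Put $\delta=1/(4k)$, $t_j=j-1/2$ and $a_j(s)=(\sigma\sqrt\pi)^{-1}e^{-(s-t_j)^2/\sigma^2}$, where $\sigma>0$ will be small. The system is
$$\begin{aligned}
\dot s&=1,\qquad y^{(d)}=u_1,\\
\dot z_0&=|u|^2-c\sum_{j=1}^ma_j(s)|\zeta|^2,\\
\dot z_j&=c\,a_j(s)\zeta^2+\delta e^{2\pi ijs}|u|^2\qquad(j=1,\dots,m),\\
\dot z_*&=\cos(2\pi(m+1)s)\,|u|^2.
\end{aligned} \tag{5.1}$$
Let $\hat q$ start at the origin with $\hat u=0$.

In the linearized system the chain is controllable on every interval, while $z$ does not move. So every arc has corank $k$, and the abnormal multipliers are the nonzero constant covectors $\lambda$ on the $z$-space. The second variation is $2\lambda z(T)$, viewed as a quadratic form in $u$. For $\lambda=dz_0$ the Legendre form is $2|u|^2$. This proves (ii).

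Consider controls which return the chain to zero at time $T$, and extend them by zero to $[0,\infty)$. The linear form $u\mapsto\zeta(t)$ on $L_2^r[0,\infty)$ is norm-continuous in $t$, and its norm grows polynomially. Hence, as $\sigma\to0$, the forms $z_0(T)$ and $z_j(T)$ converge in norm, uniformly in $T$, to
$$z_0^\circ=\|u\|_{L_2}^2-c\sum_j|\zeta(t_j)|^2,\qquad z_j^\circ=c\,\zeta(t_j)^2+\delta\int e^{2\pi ijt}|u|^2dt.$$
We have $z_0^\circ+\sum_j|z_j^\circ|\ge(1-m\delta)\|u\|_{L_2}^2$. So for small $\sigma$ and all $T$,
$$z_0(T)+\sum_{j=1}^m|z_j(T)|\ge\tfrac12\|u\|_{L_2}^2. \tag{5.2}$$
Since $\dot s=1$ fixes the duration, (i) follows.

For (iii), write $\lambda z=\lambda_0z_0+\sum_l\operatorname{Re}(\bar\mu_lz_l)+\mu_*z_*$, with $\mu_*=0$ for odd $k$. On $X[j-1,j]$ the limit of $\lambda z(T)$ is
$$\int_{j-1}^j\gamma|u|^2dt-c\lambda_0|\zeta(t_j)|^2+c\operatorname{Re}\big(\bar\mu_j\zeta(t_j)^2\big), \tag{5.3}$$
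where
$$\gamma(t)=\lambda_0+\delta\sum_l\operatorname{Re}(\bar\mu_le^{2\pi ilt})+\mu_*\cos(2\pi(m+1)t).$$
This is a nonzero trigonometric polynomial of period $1$ and mean $\lambda_0$.

If $\gamma$ is negative somewhere, take a smooth $y\ne0$ supported in a subinterval of $(j-1,j)$ which avoids $t_j$ and on which $\gamma<0$. With $u=(y^{(d)},0,\dots,0)$, the expression (5.3) is negative.

Otherwise $\gamma\ge0$ and $\lambda_0>0$. Choose an angle $\vartheta$ with $\operatorname{Re}(\bar\mu_je^{2i\vartheta})\le0$. Let $y$ be the translate of $y_1\cos\vartheta+y_2\sin\vartheta$ to $(j-1,j)$, and define $u$ as before. Then $\zeta(t_j)=e^{i\vartheta}$ and $|u|^2<c$. The integral in (5.3) is less than $c\lambda_0$, so (5.3) is again negative.

By compactness, finitely many of these controls serve all unit $\lambda$ with a uniform margin. Negativity therefore persists for small $\sigma$. □

**Theorem 5.2 (Minimizers with Many Conjugate Points)** *Let $k\ge1$, $n\ge k+3$ and $r\ge1$. There is a real-analytic problem (1.1) on $\mathbb R^n$ with $r$ controls whose unique global minimizer has constant control, nonzero velocity and corank $k$. It contains $\lfloor k/2\rfloor$ non-overlapping arcs, on each of which every multiplier violates the Jacobi condition. One multiplier satisfies the Strong Legendre Condition.* □

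**Proof:** Let $T=\lfloor k/2\rfloor+1$. For odd $k$, take (5.1) with $\varphi=y$. There is only one admissible trajectory. The differential of the cost does not vanish on $\ker F'(0)$, so all multipliers are abnormal, and Theorem 5.1 applies.

For $k=2m$, take (5.1) with corank $k+1$ in dimension $n+1$. Delete the state $z_0$ and use the right-hand side of its equation as $\varphi$. By (5.2), every admissible control has cost at least $\frac12\|u\|_{L_2}^2$. The multipliers and their second variations are those of the preceding proof with $\lambda_0=\psi_0\ge0$. □

These examples attain both bounds of Theorem 4.1. They also attain those of Corollary 4.2, because any division of $[0,T]$, $T\ge m$, into at most $m$ intervals leaves one of the intervals $[j-1,j]$ uncut. For rigid trajectories this gives a complete answer.

**Corollary 5.3** *Fix $r\ge1$ and $1\le k<n$. Consider all rigid trajectories of corank $k$, with smooth control and nonzero velocity, of $n$-dimensional systems with $r$ controls. The least number of intervals which always suffices for them in Corollary 4.2 is $1$ if $n\le k+2$, and $\lceil k/2\rceil$ if $n\ge k+3$.*

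*In particular, for $n\le5$ every such trajectory has an abnormal multiplier with nonnegative second variation. For every $n\ge6$ this fails in corank $3$.* □

**Proof:** Combine Corollary 4.2 with Theorems 4.3 and 5.1. If $n\le5$, then either $k\le2$ or $n\le k+2$. □

**Remark.** The multiplier in Theorem 4.1 may depend on the chosen intervals. We do not know whether the division in Corollary 4.2 can always be made with the same multiplier on all intervals. For weak minimizers we claim sharpness only when $n\ge k+3$, and for even $k$ the minimizer of Theorem 5.2 has normal as well as abnormal multipliers.

## References

[1] A.A. Agrachev and M. Motta. Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434, 2026.

[2] A.A. Agrachev and A.V. Sarychev. On abnormal extremals for Lagrange variational problems, *J. Math. Systems Estim. Control* **5** (1995), 1–31.

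[3] A.A. Agrachev and A.V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **13** (1996), 635–690.

[4] A.V. Arutyunov. Second-order conditions in extremal problems. The abnormal points, *Trans. Amer. Math. Soc.* **350** (1998), 4341–4365.

[5] A.V. Arutyunov and D.Yu. Karamzin. Necessary optimality conditions for abnormal problems with geometric constraints, *Zh. Vychisl. Mat. Mat. Fiz.* **47** (2007), 364–375.

[6] I. Bárány. A generalization of Carathéodory's theorem, *Discrete Math.* **40** (1982), 141–152.

[7] I. Bárány and R. Karasev. Notes about the Carathéodory number, *Discrete Comput. Geom.* **48** (2012), 783–792; arXiv:1112.5942.

[8] I. Bárány, S.B. Shlosman and A. Szűcs. On a topological generalization of a theorem of Tverberg, *J. London Math. Soc.* **23** (1981), 158–164.

[9] F. Boarotto. Strong Legendre regularity and short-time analysis of abnormal curves, arXiv:2610.10813, 2026.

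[10] L. Brickman. On the field of values of a matrix, *Proc. Amer. Math. Soc.* **12** (1961), 61–66.

[11] E. Calabi. Linear systems of real quadratic forms, *Proc. Amer. Math. Soc.* **15** (1964), 844–846.

[12] L.L. Dines. On the mapping of quadratic forms, *Bull. Amer. Math. Soc.* **47** (1941), 494–498.

[13] E.J. McShane. On the second variation in certain anormal problems of the calculus of variations, *Amer. J. Math.* **63** (1941), 516–530.

[14] J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens, *Ann. of Math.* **58** (1953), 258–294.
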